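# Sharp convergence guarantees for deterministic kernel quadratures under misspecified mixed smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel quadrature is designed for one reproducing kernel Hilbert space (RKHS), but is often applied to integrands outside it. For Korobov and product Matérn kernels, optimal guarantees in this situation have required random points or a particular construction. We determine, up to constants, what the worst case error alone implies for a deterministic rule with nonnegative weights. For $\max\{1/2,1/p\}<s\le r$, optimal order for mixed smoothness $r$ in $L_2$ forces optimal order for mixed smoothness $s$ in $L_p$, logarithms included, if and only if $1-1/p\ge s/(2r)$. For indicators of boxes we obtain the sharp multidimensional form of LeVeque's inequality: its exponent is $2/3$ in every dimension $d$, in place of the classical $2/(d+2)$. Finally, we show that minimizing the worst case error gives more than its value can certify. Every planar $n$-point set that minimizes the Korobov error of order one, even just under elementary moves, has discrepancy $(\log n)^{O(1)}/n$.

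## 1 Introduction

Many computations in statistics and machine learning come down to the integral of a function $f$ against a known distribution $P$. A quadrature rule estimates it from finitely many values:
$$P_nf:=\sum_{i=1}^n w_if(X_i)\approx Pf:=\int f\,dP .$$
Kernel quadratures, which include modern quasi Monte Carlo (QMC) methods, select the points and weights so as to make the worst case error in an RKHS small. The standard spaces in QMC are those of *mixed smoothness*, because their polynomial rates do not deteriorate with the dimension. The smoothness of $f$, however, is seldom known.

Kanagawa, Sriperumbudur and Fukumizu [11] asked what a small worst case error guarantees when $f$ is rougher than assumed. They gave answers for random points in a general RKHS, and for deterministic points in isotropic Sobolev spaces. They also observed that deterministic lattice rules appear to adapt in Korobov spaces, and noted that neither analysis covers this case [11, Appendix D]. We answer their question for mixed smoothness.

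**Contributions.**

- In Section 4.1, we bound the error of an arbitrary nonnegative rule on rougher integrands by its worst case error in the assumed RKHS (Theorem 1). One computable number thus certifies optimal order in a whole family of spaces, many of them not Hilbert spaces.
- In Section 4.2, we treat discontinuous integrands (Theorem 2). It follows that point sets of optimal $L_2$ discrepancy have discrepancy $O(n^{-2/3}(\log n)^{d-1})$, which beats random points in every dimension.
- In Section 4.3, we show that every power and logarithm in these bounds is attained (Theorem 3). Section 4.4 allows signed weights when the points are separated (Theorem 4).
- In Section 5, we prove that planar minimizers of the first order Korobov error are low discrepancy sets, up to a power of $\log n$ (Theorem 5).

Sections 2 and 3 fix the setting. All proofs are in the appendices.

**Related work.** The closest result is that of Brandolini et al. [1]; see also [2]. On a compact manifold, they show that a positive rule of optimal order in an *isotropic* Hilbert Sobolev space remains optimal in those of lower order. The idea of exploiting positivity comes from their work. The follow-up [12] to [11] is also isotropic. For mixed smoothness, guarantees across several spaces have been established one construction at a time: for Fibonacci and Frolov rules [6, 18], digital nets [8, 9], and component-by-component lattice rules [4]. Positive rules for general RKHSs are constructed in [14].

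LeVeque [13] bounded the discrepancy on the circle by the $2/3$ power of the diaphony. The best multidimensional versions we know of have exponent $2/(d+2)$ for the diaphony [17], and $q/(q+d)$ for the $L_q$ discrepancy [15]. Point sets are now often produced by numerical minimization of such kernel criteria [16]. The minimizers of Section 5 were computed for $n\le16$ in [10]. We know of no earlier bound on their discrepancy that improves on $n^{-1/2}$.

**Notation.** We identify the torus $\mathbb T^d$ with $[0,1)^d$. Boxes are parallel to the axes, and $|B|$ is the volume of $B$. For $j\in\mathbb N_0^d$, put $|j|=j_1+\dots+j_d$. We regard $P_n$ as the measure $\sum_iw_i\delta_{X_i}$ and write $\nu=P_n-P$. Constants in $\lesssim$ and $\asymp$ may depend on the function spaces and on a bound for the density of $P$, but not on $n$ or on the rule.

## 2 Kernel quadratures for mixed smoothness

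### 2.1 The worst case error

For a normed space $\mathcal F$ of continuous functions, let
$$e_n(\mathcal F):=\sup_{\|f\|_{\mathcal F}\le1}|P_nf-Pf| .$$
If $\mathcal F$ is an RKHS with kernel $k$, then $e_n(\mathcal F)^2=\iint k\,d\nu\,d\nu$. We also use the *discrepancy*
$$D_n:=\sup\{|P_n(B)-P(B)|:\ B\subset[0,1]^d\text{ a box}\}.$$
By the Koksma–Hlawka inequality, it controls the error for integrands of bounded Hardy–Krause variation [5].

### 2.2 Korobov and product Matérn spaces

Let $\mathcal X=\mathbb T^d$ or $\mathbb R^d$. For $s\in\mathbb R$ and $1<p<\infty$, the space $S^s_p$ has the norm
$$\|f\|_{S^s_p}:=\Big\|\prod_{l=1}^d(1-\partial_l^2)^{s/2}f\Big\|_{L_p(\mathcal X)} .$$
For $s\in\mathbb N$, it consists of the functions with derivatives in $L_p$ up to order $s$ in each variable. For $r>1/2$, the space $S^r_2$ is an RKHS. On $\mathbb R^d$ its kernel is a product of Matérn kernels. On $\mathbb T^d$ it is the Korobov space of order $r$, up to an equivalent norm, and its $\theta$-th power in the sense of [11] is $S_2^{\theta r}$.

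### 2.3 Rules of optimal order

Let $P$ be uniform on $\mathbb T^d$ and $s>\max\{1/2,1/p\}$. The infimum over all $n$-point rules satisfies
$$\inf e_n(S^s_p)\asymp n^{-s}(\log n)^{(d-1)/2}. \tag{1}$$
The lower bound is due to Bykovskii and Temlyakov. The upper bound is attained by the periodized Frolov rule, whose weights are nonnegative; see [6, Chapter 8]. A sequence of rules is *of optimal order* in $S^s_p$ if its error is at most a constant times the right side of (1).

## 3 Setting and objective

Throughout, $P$ is a probability distribution with a bounded density. When $\mathcal X=\mathbb R^d$, we require that $P$ and the points be supported in $[0,1]^d$. We are given a deterministic rule with small $e_n(S^r_2)$, and we seek its error on larger classes.

For equally weighted random points with suitable marginals, a rate $n^{-b}$ in an RKHS $\mathcal H$ yields the expected error $O(n^{-\theta b})$ for each $f$ in the power $\mathcal H^\theta$ [11, Theorem 1]. Here $\mathcal H^\theta$ is obtained by raising the Mercer eigenvalues to the power $\theta$. The deterministic analogue is false in this generality.

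**Proposition 1.** *Let $r>1/2$ and let $P$ be uniform on $\mathbb T$. There is a translation invariant kernel, with the same eigenvalues as the Korobov kernel of order $r$, whose RKHS $\mathcal H$ has the following properties. Every rule has $e_n(\mathcal H)\gtrsim n^{-r}$. For infinitely many $n$, the trapezoidal rule satisfies*
$$e_n(\mathcal H)\lesssim n^{-r},\qquad e_n(\mathcal H^\theta)\gtrsim n^{-r(2r\theta-1)/(2r-1)}\gg n^{-r\theta}\qquad\big(\tfrac1{2r}<\theta<1\big).$$

A deterministic guarantee must therefore use the geometry of the space as well as its spectrum.

## 4 Analysis 1: Arbitrary deterministic points

### 4.1 Rates under nonnegative weights

**Theorem 1.** *Let $1<p<\infty$, $1/p+1/q=1$, $\max\{1/2,1/p\}<s\le r$ and $\theta=s/r$. If $w_i\ge0$ for all $i$ and $e_n(S^r_2)\le\varepsilon\le1/2$, then*
$$e_n(S^s_p)\lesssim\begin{cases}\varepsilon^{\theta}\,(\log\frac1\varepsilon)^{(d-1)(1-\theta)/2},& q\le 2/\theta,\\[3pt] \varepsilon^{(s+1/q)/(r+1/2)},& q>2/\theta.\end{cases}\tag{2}$$
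*In particular, nonnegative rules of optimal order in $S^r_2$ are of optimal order in $S^s_p$ whenever $q\le2/\theta$.*

**Remark 1.** (a) The first case always includes $p=2$. A lattice rule with error $O(n^{-r+\xi})$ in the Korobov space of order $r$, for some small $\xi>0$, therefore has error $O(n^{-s+\xi})$ in every Korobov space of order $s\in(1/2,r)$. This proves the adaptivity observed in [11, Appendix D], without using the lattice structure.

(b) For $s<r$, the first case also includes some $p<2$. Thus the integrability of the derivatives may be misspecified as well.

(c) Nonnegativity cannot be replaced by $\sum_iw_i^2=O(1/n)$. For $d=1$, add to the trapezoidal rule a difference of order $m>r$ and step $h$, with each of its points repeated $n$ times. This difference has norm $\asymp h^{s-1/2}$ on $S_2^s$ for $1/2<s\le r$. If $h^{r-1/2}=n^{-r}$, the rule is of optimal order for $r$ and for no $s<r$.

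### 4.2 Rates for discontinuous integrands

**Theorem 2.** *Suppose that $w_i\ge0$ for all $i$, and let $0<\varepsilon\le1/2$.*

*(a) If $r>1/2$ and $e_n(S^r_2)\le\varepsilon$, then*
$$D_n\lesssim\varepsilon^{2/(2r+1)}\,(\log\tfrac1\varepsilon)^{2r(d-1)/(2r+1)}.\tag{3}$$

*(b) Let $P$ be uniform, $\sum_iw_i=1$, $1\le q<\infty$ and $\Delta_n(x)=\nu([0,x))$. If $\|\Delta_n\|_{L_q([0,1]^d)}\le\varepsilon$, then*
$$D_n\lesssim\big(\varepsilon\,(\log\tfrac1\varepsilon)^{d-1}\big)^{q/(q+1)}.\tag{4}$$

**Remark 2.** For equal weights and uniform $P$ on $\mathbb T^d$, the error $e_n(S^1_2)$ is equivalent to the diaphony. So (3) replaces the exponent $2/(d+2)$ of [17] by $2/3$, and (4) replaces the exponent $q/(q+d)$ of [15] by $q/(q+1)$. Every nonnegative rule of optimal order in $S^r_2$ has $D_n\lesssim n^{-2r/(2r+1)}(\log n)^{d-1}$.

### 4.3 Sharpness

**Theorem 3.** *Let $P$ be uniform on $\mathbb T^d$ and $\varepsilon_n=n^{-r}(\log n)^{(d-1)/2}$. Fix one of the bounds (2) and (3), with any admissible parameters. For every large $n$, there is a nonnegative rule with at most $n$ points and $e_n(S^r_2)\lesssim\varepsilon_n$ that attains this bound with $\varepsilon=\varepsilon_n$, up to a constant.*

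*The bound (4) is attained up to a constant by equally weighted point sets, for arbitrarily small $\varepsilon$.*

Hence optimal order passes from $S^r_2$ to $S^s_p$, for all nonnegative rules, if and only if $q\le2r/s$.

### 4.4 Rates under an assumption on separation

Bayesian quadratures may have negative weights. They are covered by the following counterpart of [11, Theorem 3]. On the torus, $|\cdot|$ denotes distance on the circle.

**Theorem 4.** *Let the weights be real, and suppose that $\prod_{l=1}^d|X_{i,l}-X_{i',l}|\ge\delta$ for all $i\ne i'$, where $0<\delta\le1/2$. Then, for $1/2<s\le r$,*
$$e_n(S^s_2)\lesssim\delta^{s-r}e_n(S^r_2)+\delta^s(\log\tfrac1\delta)^{(d-1)/2}.$$

When $\delta\asymp1/n$, as for Frolov points in $\mathbb R^d$, optimal order again passes from $r$ to $s$.

## 5 Analysis 2: Points that minimize the worst case error

Theorem 3 limits what can be deduced from the *value* of the worst case error. We now ask whether its minimizers behave better.

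Let $P$ be uniform on $\mathbb T^2$, let $w_i=1/n$, and fix $\gamma>0$. Let $\mathcal H$ be the RKHS of
$$k(x,y)=\prod_{l=1}^2\big(1+\gamma B_2(\{x_l-y_l\})\big),\qquad B_2(t)=t^2-t+\tfrac16,$$
where $\{\cdot\}$ is the fractional part. This is $S^1_2$ with an equivalent norm. For $\gamma=2\pi^2$, the kernel is the Korobov kernel of order one and $e_n(\mathcal H)$ is the diaphony. For $\gamma=3$, the error is proportional to the periodic $L_2$ discrepancy.

Call $X_1,\dots,X_n$ *stable* if $e_n(\mathcal H)$ cannot be decreased by changing one coordinate of one point, nor by exchanging the first coordinates of two points. Every global minimizer is stable.

**Theorem 5.** *Every stable configuration of $n\ge2$ points satisfies*
$$D_n\lesssim\frac{(\log n)^{41}}{n}.$$

**Remark 3.** (a) These rules therefore integrate all functions of bounded Hardy–Krause variation at the optimal rate $1/n$, up to logarithms. We have not tried to reduce the exponent 41.

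(b) The conclusion fails for sets whose error is within a factor $1+o(1)$ of the minimum. Take a minimizer and a vertical strip of width $h=n^{-2/3}$ that contains $O(nh)$ of its points. Push these points horizontally to the edge of the strip. The error changes by $O(h^{3/2})=O(1/n)$, which is negligible by (1), but now $D_n\gtrsim n^{-2/3}$.

## 6 Conclusions

For nonnegative deterministic rules and mixed smoothness, Theorems 1–3 give the exact cost of misspecification, and the dimension enters only through logarithms and constants. Theorem 5 shows that minimization can remove this cost up to logarithms. We have not treated the range $1/p<s\le1/2$, or the growth of the constants with $d$. Whether Theorem 5 holds for $d\ge3$ remains open.

## A Proof of Proposition 1

Take $k(x,y)=1+2\sum_{h\ge1}\sigma(h)^{-2r}\cos2\pi h(x-y)$, where the permutation $\sigma$ of $\mathbb N$ is built in stages. At stage $l$, choose an even $n_l$ larger than every integer used before, and put $M_l=\lceil n_l^{2r/(2r-1)}\rceil$. Exchange the $M_l$ odd integers in $(M_l,3M_l]$ with $M_l$ multiples of $n_l$ that exceed $3M_l$. Integers that are never exchanged stay fixed.

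For the trapezoidal rule with $n=n_l$ points, $e_n(\mathcal H^\theta)^2=2\sum_{n\mid h}\sigma(h)^{-2r\theta}$. This is $\gtrsim M_l^{1-2r\theta}$. For $\theta=1$, it is $\lesssim n^{-2r}+\sum_{l'\ge l}M_{l'}^{1-2r}\lesssim n^{-2r}$.

Since $\sigma(h)\le h$ for even $h$, we have $\|f(2\,\cdot)\|_{\mathcal H}\lesssim\|f\|_{S^r_2}$. The lower bound for all rules now follows from (1). ∎

## B Proof of Theorem 1

### B.1 Preliminaries

We first reduce the torus to $\mathbb R^d$. Take $0\le\chi\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one, and multiply the periodic extensions of $P_n$ and $P$ by $\chi$. Multiplication of a periodic function by a smooth cutoff is bounded from $S^s_p(\mathbb T^d)$ to $S^s_p(\mathbb R^d)$, and periodization of $\chi f$ is bounded in the other direction. This is Leibniz's rule for integer $s\ge0$, and follows by complex interpolation otherwise. The worst case errors thus change only by constant factors.

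So let $\nu=\mu-P$, where $\mu$ and $P$ are nonnegative measures supported in a fixed cube of $\mathbb R^d$, the density of $P$ is bounded, and $\|\nu\|_{S_2^{-r}}\lesssim\varepsilon$. Testing against a cutoff gives $\mu(\mathbb R^d)\lesssim1$. We must bound $\|\nu\|_{S_q^{-s}}$.

Let $\mathcal D_j$ be the family of dyadic boxes of *shape* $j\in\mathbb N_0^d$, that is, with sides $2^{-j_1},\dots,2^{-j_d}$. Unrestricted sums over $R$ run over all these families. Let $R^*$ be the concentric dilate of $R$ by a large fixed factor. The boxes $R^*$ of one shape have bounded overlap, and $R\subset R'$ implies $R^*\subset R'^*$.

We use the wavelet characterization of mixed smoothness [19, Theorem 2.12]. Take sufficiently smooth Daubechies wavelets. Each $R$ carries at most $2^d$ tensor product basis functions $\psi$, supported in $R^*$ and normalized by $\|\psi\|_2^2=|R|$. Put $c_R=|R|^{-1}\max_\psi|\nu(\psi)|$. Then, for $1<q<\infty$ and $0<s\le r$,
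$$\|\nu\|_{S_q^{-s}}\asymp\Big\|\Big(\sum_R|R|^{2s}c_R^2\,1_R\Big)^{1/2}\Big\|_q .\tag{5}$$
In particular, $\sum_R|R|^{2r+1}c_R^2\lesssim\varepsilon^2$.

Fix a function in $C_c^\infty$ that dominates the indicator of $([0,1]^d)^*$, and let $\varphi_R\ge1_{R^*}$ be its rescaling to $R$.

**Lemma 1.** $\sum_R|R|^{2r-1}\nu(\varphi_R)^2\lesssim\varepsilon^2$.

*Proof.* Fix an integer $m>r$. By bounded overlap, $g=\sum_{R\in\mathcal D_j}\alpha_R|R|^{-1/2}\varphi_R$ satisfies $\|\partial^\beta g\|_2\lesssim2^{j\cdot\beta}\|\alpha\|_{\ell_2}$ for $\beta\in\{0,\dots,m\}^d$. Plancherel's theorem and duality give
$$\sum_{R\in\mathcal D_j}|R|^{-1}\nu(\varphi_R)^2\lesssim\int|\hat\nu(\xi)|^2\prod_l(1+2^{-j_l}|\xi_l|)^{-2m}\,d\xi .$$
Multiply by $2^{-2r|j|}$ and sum over $j$, using $\sum_{i\ge0}2^{-2ri}(1+2^{-i}|t|)^{-2m}\lesssim(1+|t|)^{-2r}$. ∎

### B.2 The use of positivity

A box with too much mass passes the excess to a much larger box, where the smoother norm detects it. The next lemma makes this precise for all shapes at once.

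**Lemma 2.** *There are numbers $b^t_R\in[0,1]$, $t\in\mathbb N_0$, such that $c_R^2\lesssim\sum_t4^tb_R^t$ and*
$$\sup_j\sum_{R\in\mathcal D_j}b^t_R|R|\lesssim2^{-t},\qquad\sum_Rb^t_R|R|^{2r+1}\lesssim(1+t)^d\,2^{-(2r+1)t}\varepsilon^2 .\tag{6}$$

*Proof.* Put $a_R=\mu(R^*)/|R|$, so that $c_R\lesssim1+a_R$. Choose a constant $A\ge\max\{1,\mu(\mathbb R^d)\}$ with $P(\varphi_R)\le A|R|/2$ for all $R$. Since $\mu\ge0$,
$$a_R>A\quad\Longrightarrow\quad\mu(R^*)\le2\nu(\varphi_R).\tag{7}$$

Let $b_R^0$ be a small fixed multiple of $c_R^2$ if $a_R\le2A$, and zero otherwise. For $t=0$, (6) follows from the bounded support of $\nu$ and from (5).

For $t\ge1$, let $b^t_R$ be the indicator of the condition $2^tA<a_R\le2^{t+1}A$. The first bound in (6) holds because $\sum_{R\in\mathcal D_j}\mu(R^*)\lesssim1$. If $b_R^t=1$, then $2^t|R|<\mu(R^*)/A\le1$. Hence there is a dyadic box $R'\supset R$ with sides at most one and $|R'|=2^t|R|$. It satisfies $a_{R'}>A$, and
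$$(2^t|R|)^{2r+1}\le|R'|^{2r-1}\mu(R^*)^2 .$$
The boxes $R$ assigned to a given $R'$ have at most $(1+t)^d$ shapes. Within each shape, $\sum\mu(R^*)^2\lesssim\mu(R'^*)^2$ by bounded overlap. Sum over $R'$, and apply (7) and Lemma 1. ∎

### B.3 An inequality for dyadic boxes

**Lemma 3.** *Let $0<s\le r$ and $\lambda\ge1$. Suppose that $b_R\in[0,1]$, that $\sum_{R\in\mathcal D_j}b_R|R|\le\sigma$ for all $j$, and that $\sum_Rb_R|R|^{2r+1}\le\eta^2$. Put $F=\sum_R|R|^{2s}b_R1_R$.*

*(a) If $\lambda\le r/s$, then for every integer $J\ge1$,*
$$\|F\|_\lambda\lesssim2^{-2sJ}J^{d-1}\big(\sigma+2^{2rJ}J^{1-d}\eta^2\big)^{1/\lambda}.$$

*(b) If $\lambda>r/s$, then $\|F\|_\lambda\lesssim(\eta^2)^{(2s+1/\lambda)/(2r+1)}$.*

*Proof.* Write $F=\sum_{m\ge0}2^{-2sm}F_m$, where $F_m=\sum_{|R|=2^{-m}}b_R1_R$. At most $(m+1)^{d-1}$ shapes occur in $F_m$.

(a) We have $\|F_m\|_\lambda\le(m+1)^{d-1}\sigma^{1/\lambda}$, which handles the terms with $m>J$. For the others we use a pointwise interpolation in the manner of Oru's lemma [3].

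Put $\Gamma=\sum_m2^{-2rm}F_m$ and $L=(J+1)^{d-1}$. Then $\int\Gamma\le\eta^2$, and $F_m\le\min\{L,2^{2rm}\Gamma\}$ for $m\le J$. It follows that
$$\sum_{m\le J}2^{-2rm/\lambda}F_m\lesssim\Gamma^{1/\lambda}L^{1-1/\lambda}.$$
This is immediate for $\lambda=1$, and follows by summing two geometric series for $\lambda>1$. Now use $2^{-2sm}\le2^{2(r/\lambda-s)J}2^{-2rm/\lambda}$ and take the $L_\lambda$ norm.

(b) Put $N=\eta^22^{(2r+1)m}$, so that $\sum_{|R|=2^{-m}}b_R\le N$. We claim that
$$\|F_m\|_\lambda\lesssim2^{-m/\lambda}\min\{N,\ N^{1/\lambda}\log^{d+1}(2+N)\}.\tag{8}$$
The first bound is the triangle inequality.

For the second, fix $R$ of volume $2^{-m}$. Let $h_u$ be the part of $F_m$ that comes from boxes $R'$ with $|R\cap R'|=2^{-u}|R|$. Their shapes differ from that of $R$ by at most $u$ in each coordinate, so $h_u\le(2u+1)^d$. The mean of $h_u$ on $R$ is at most $N2^{-u}$. Therefore
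$$\Big(\frac1{|R|}\int_RF_m^\lambda\Big)^{1/\lambda}\le\sum_{u\ge0}(2u+1)^d\min\{1,N2^{-u}\}^{1/\lambda}\lesssim\log^{d+1}(2+N).$$
Apply Hölder's inequality on each $R$ in the identity $\int F_m^\lambda=\sum_{|R|=2^{-m}}b_R\int_RF_m^{\lambda-1}$. This proves (8).

Define $m_0\in\mathbb R$ by $\eta^2=2^{-(2r+1)m_0}$. Use the first bound in (8) for $m\le m_0$ and the second for $m>m_0$. Since $(2r+1)/\lambda<2s+1/\lambda<2r+1$, the resulting terms decay geometrically away from $m_0$. Hence $\|F\|_\lambda\lesssim2^{-(2s+1/\lambda)m_0}$. ∎

### B.4 Completion of the proof

The function in (5) has bounded support, and $s>1/2$. So the case $q<2$ follows from the case $q=2$.

Let $\lambda=q/2\ge1$, and let $F^t$ be the function of Lemma 3 formed from $b^t$. By (5) and Lemma 2,
$$\|\nu\|_{S_q^{-s}}^2\lesssim\sum_{t\ge0}4^t\|F^t\|_\lambda .$$

If $q\le2/\theta$, choose $J\asymp\log(1/\varepsilon)$ with $2^{-2rJ}J^{d-1}\asymp\varepsilon^2$. Apply Lemma 3(a) with $J+t$ in place of $J$. By (6), the expression in parentheses there is $\lesssim(1+t)^d2^{-t}$. Thus
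$$4^t\|F^t\|_\lambda\lesssim(1+t)^{2d}\,2^{-2(s-1/p)t}\cdot2^{-2sJ}J^{d-1},$$
and $2^{-2sJ}J^{d-1}\asymp\varepsilon^{2\theta}J^{(d-1)(1-\theta)}$.

If $q>2/\theta$, Lemma 3(b) gives
$$4^t\|F^t\|_\lambda\lesssim(1+t)^{d}\,2^{-2(s-1/p)t}\cdot\varepsilon^{2(s+1/q)/(r+1/2)}.$$

Both series converge because $s>1/p$. This proves (2). ∎

## C Proof of Theorem 2

We approximate the indicator of a box from below, using a Whitney decomposition truncated by *volume*.

Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,1/2]$ and $h=1$ on $[1,\infty)$. For an interval $(a,b)$ of length at most one, put
$$\tau_m(t)=h(2^m(t-a))\,h(2^m(b-t)),\qquad\zeta_m=\tau_m-\tau_{m-1}\quad(m\ge1).$$
Then $\tau_0=0$, $\zeta_m\ge0$ and $\sum_m\zeta_m=1_{(a,b)}$. On the support of $\zeta_m$, the distance to $\{a,b\}$ lies in $[2^{-m-1},2^{1-m}]$.

For a box $B$ and $j\in\mathbb N^d$, let $\zeta_j$ be the tensor product of these functions over the sides of $B$. Its support is covered by $2^d$ boxes of volume $\lesssim2^{-|j|}$. The supports have bounded overlap, and $|\partial^\beta\zeta_j|\lesssim2^{j\cdot\beta}$. Consequently
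$$\Big\|\sum_j\alpha_j\zeta_j\Big\|_{S^r_2}^2\lesssim\sum_j\alpha_j^2\,2^{(2r-1)|j|}$$
for integers $r\ge0$, and by interpolation for all $r\ge0$. For $r>1/2$ and $J\ge1$, the function $g_J=\sum_{|j|\le J}\zeta_j$ therefore satisfies
$$0\le g_J\le1_B,\qquad\int(1_B-g_J)\lesssim J^{d-1}2^{-J},\qquad\|g_J\|_{S^r_2}\lesssim2^{(r-1/2)J}J^{(d-1)/2}.\tag{9}$$
Since $P_n\ge0$ and $P$ has a bounded density,
$$\nu(B)\ge\nu(g_J)-CJ^{d-1}2^{-J}.\tag{10}$$

The complement of $B$ in the cube is a disjoint union of at most $2d$ boxes. The total mass of $\nu$ is $O(\varepsilon)$ in (a) and zero in (b). Hence a lower bound for $\nu(B)$ that holds for all boxes also gives an upper bound.

(a) By (9) and (10),
$$D_n\lesssim J^{d-1}2^{-J}+\varepsilon\,2^{(r-1/2)J}J^{(d-1)/2}.$$
Choose $2^{(r+1/2)J}\asymp\varepsilon^{-1}(\log\frac1\varepsilon)^{(d-1)/2}$.

(b) Integration by parts gives $\nu(g_J)=(-1)^d\int\Delta_n\,\partial_1\cdots\partial_dg_J$. With $1/p+1/q=1$, bounded overlap gives $\|\partial_1\cdots\partial_dg_J\|_p\lesssim2^{J/q}J^{(d-1)/p}$. Hence
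$$D_n\lesssim J^{d-1}2^{-J}+\varepsilon\,2^{J/q}J^{(d-1)/p}.$$
Choose $2^{(1+1/q)J}\asymp\varepsilon^{-1}(\log\frac1\varepsilon)^{(d-1)/q}$. ∎

## D Proof of Theorem 3

For $q\le2/\theta$, take Frolov's rule and use (1). For the other bounds we construct a density and then discretize it.

**The density.** Identify $\mathbb T^d$ with $[-\frac12,\frac12)^d$. Choose $\omega\in C_c^\infty(\{\frac14<|t|<\frac12\})$ with $|\omega|\le1$ and $\int_{t<0}\omega>0$, whose moments of order at most $2r$ vanish. This is possible because $1_{t<0}$ is not a polynomial on that set.

The functions $\omega_j(x)=\prod_l\omega(2^{j_l}x_l)$, $j\in\mathbb N_0^d$, have disjoint supports. So for any $\mathcal J\subset\{j:|j|=J\}$,
$$\rho=1+\sum_{j\in\mathcal J}\omega_j$$
is a probability density. Applying the Cauchy–Schwarz inequality to Fourier coefficients gives
$$\Big|\int\omega_jf\Big|^2\lesssim2^{-|j|}\sum_{h\in\mathbb Z^d}|\hat f(h)|^2\prod_l|\hat\omega(2^{-j_l}h_l)| .$$
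By the moment conditions, $\sum_{i\ge0}2^{2ri}|\hat\omega(2^{-i}t)|\lesssim|t|^{2r}$. Hence $\sum_j2^{(2r+1)|j|}|\int\omega_jf|^2\lesssim\|f\|_{S^r_2}^2$, and
$$\Big|\int(\rho-1)f\Big|\lesssim(\#\mathcal J)^{1/2}\,2^{-(r+1/2)J}\,\|f\|_{S^r_2}.\tag{11}$$

**Discretization.** We assemble local rules, in the spirit of [7]. Let $\zeta_m$, $m\in\mathbb N^d$, be the partition of Appendix C for $(0,1)^d$. The function $\rho\zeta_m$ is nonnegative and supported in a box of the torus with sides $\asymp2^{-m_l}$. Also $|\partial^\beta(\rho\zeta_m)|\lesssim2^{m\cdot\beta}$, uniformly in $\mathcal J$ and $J$.

Rescale this box to the unit cube. Then $\rho\zeta_mf$ becomes a periodic function of $S^r_2$ norm $\lesssim2^{|m|/2}\|f\|_{S^r_2}$, by Leibniz's rule and interpolation. Integrate it by a nonnegative rule of optimal order with at most $\lfloor cn2^{-|m|/(4r)}\rfloor$ points, possibly none. After multiplication by the volume of the box, the error is $\lesssim2^{-|m|/4}\varepsilon_n\|f\|_{S^r_2}$.

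Sum over $m$. For small $c$, we obtain a nonnegative rule with at most $n$ points such that
$$\Big|P_nf-\int\rho f\Big|\lesssim\varepsilon_n\|f\|_{S^r_2}.\tag{12}$$

In each of the next two cases, let $J$ be the largest integer with $(\#\mathcal J)^{1/2}2^{-(r+1/2)J}\ge C_0\varepsilon_n$, where $C_0$ is a large constant. Then $e_n(S^r_2)\lesssim\varepsilon_n$ by (11) and (12).

**The bound (2) for $q>2/\theta$.** Let $\mathcal J=\{j\}$ be a singleton. We have $\int(\rho-1)\omega_j\asymp2^{-J}$ and $\|\omega_j\|_{S^r_2}\lesssim2^{(r-1/2)J}$. For large $C_0$, (12) gives $\nu(\omega_j)\gtrsim2^{-J}$. Since $\|\omega_j\|_{S^s_p}\lesssim2^{(s-1/p)J}$,
$$e_n(S^s_p)\gtrsim2^{-(s+1/q)J}\asymp\varepsilon_n^{(s+1/q)/(r+1/2)}.$$

**The bound (3).** Let $\mathcal J=\{j:|j|=J\}$ and $B=(-\frac12,0)^d$. Let $g=g_{J+J_0}$ be the minorant (9) of $1_B$. For a large constant $J_0$, it equals one on $B\cap\operatorname{supp}(\rho-1)$. Hence $\int(\rho-1)g=\int_B(\rho-1)\asymp J^{d-1}2^{-J}$.

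Choose first $J_0$ and then $C_0$ large. By (9), (10) and (12), $\nu(B)\gtrsim J^{d-1}2^{-J}$. This is of the order of the right side of (3).

**The bound (4).** Take the same $\rho$ with any large $J$, and anchor boxes at the corner $(-\frac12,\dots,-\frac12)$. The discrepancy of $\rho$ is $\gtrsim J^{d-1}2^{-J}$. Its discrepancy function is bounded in modulus by
$$2^{-J}\,\#\{j\in\mathcal J:\ |x_l|<2^{-j_l-1}\text{ for all }l\}.$$
On the set where $2^{-m_l-2}\le|x_l|<2^{-m_l-1}$ for all $l$, this count is zero if $|m|<J$, and at most $(|m|-J+1)^{d-1}$ otherwise. The $L_q$ norm is therefore $\lesssim2^{-J}(J^{d-1}2^{-J})^{1/q}$, which matches (4). A sufficiently large i.i.d. sample from $\rho$ satisfies both estimates, by the Glivenko–Cantelli theorem. ∎

## E Proof of Theorem 4

Take an even $\phi\in C_c^\infty(-\frac12,\frac12)$ with $\phi(0)=1$, $\hat\phi\ge0$ and $\hat\phi(0)>0$. Define seminorms of a measure $\sigma$ by
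$$[\sigma]_j^2=2^{|j|}\iint\prod_l\phi(2^{j_l}|x_l-y_l|)\,d\sigma(x)\,d\sigma(y)=\sum_h|\hat\sigma(h)|^2\prod_l\hat\phi(2^{-j_l}h_l).$$
On $\mathbb R^d$, the sum is an integral. Parseval's identity gives $[P]_j\lesssim1$. Since $\sum_{i\ge0}2^{-2si}\hat\phi(2^{-i}t)\asymp(1+|t|)^{-2s}$, we have
$$e_n(S^s_2)^2\asymp\sum_j2^{-2s|j|}[\nu]_j^2 ,$$
and likewise for $r$.

Put $\varepsilon=e_n(S^r_2)$ and $J=\lceil\log_2(1/\delta)\rceil$. The terms with $|j|\le J$ contribute $\lesssim2^{2(r-s)J}\varepsilon^2$. Moreover, some $j$ with $|j|=J$ has $[\nu]_j^2\lesssim2^{2rJ}J^{1-d}\varepsilon^2$.

For every $j$ with $|j|\ge J$, separation gives $[P_n]_j^2=2^{|j|}\sum_iw_i^2$. Hence all such $j$ satisfy
$$[\nu]_j^2\lesssim2^{|j|-J}\big(1+2^{2rJ}J^{1-d}\varepsilon^2\big).$$
As $s>1/2$, these terms contribute $\lesssim2^{-2sJ}J^{d-1}+2^{2(r-s)J}\varepsilon^2$. ∎

## F Proof of Theorem 5

We introduce a local energy $E$. A large discrepancy forces $E$ to be large. Stability forces it to be small, through an inequality modeled on Caccioppoli's inequality in elliptic regularity.

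All functions and measures are extended periodically. In this appendix, a box is a product of two arcs, or a lift of one to $\mathbb R^2$. Let $D$ be the supremum of $|\nu(B)|$ over such boxes, so that $D_n\le D\le4D_n$. Put $\ell=\log n$. We may assume that $n$ is large and $D\ge\ell/n$.

### F.1 Consequences of stability

Let $b(t)=B_2(\{t\})/2$, so that $\int b=0$ and $b''=1-\delta_0$. Let $\nu_1,\nu_2$ be the marginals of $\nu$. Put
$$U_l=b*\nu_l,\qquad F_l=U_l',\qquad U=(b\otimes b)*\nu,\qquad G=\partial_1\partial_2U .$$
These functions are bounded and have mean zero in each variable. They satisfy
$$F_l'=-\nu_l,\qquad\partial_1\partial_2G=\nu-\nu_1\otimes dx_2-dx_1\otimes\nu_2.\tag{13}$$
The potential of $\nu$ is
$$u(x)=\int k(x,y)\,d\nu(y)=2\gamma U_1(x_1)+2\gamma U_2(x_2)+4\gamma^2U(x).$$

Replacing $P_n$ by $P_n+\sigma/n$ changes $e_n(\mathcal H)^2$ by $\frac2n\sigma(u)+\frac1{n^2}\iint k\,d\sigma\,d\sigma$. Moving a point $x$ to $(t,x_2)$ corresponds to $\sigma=(\delta_t-\delta_{x_1})\otimes\delta_{x_2}$. An exchange corresponds to $\sigma=-(\delta_{x_1}-\delta_{y_1})\otimes(\delta_{x_2}-\delta_{y_2})$. Since $0\le B_2(0)-B_2(\{t\})\le|t|$, stability gives, for all points $x,y$ of the configuration and all $t$,
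$$u(x)-u(t,x_2)\le \frac{C|t-x_1|}n,\tag{14}$$
$$\int_{x_1}^{y_1}\!\!\int_{x_2}^{y_2}G\le\frac{|x_1-y_1|\,|x_2-y_2|}{2n}.\tag{15}$$
The integrals in (15) are oriented. Inequality (14) also holds for the second coordinate.

Average (14) over $t$ and over the points $x$. This gives $2\gamma\|F_1\|_2^2+4\gamma^2\|G\|_2^2\lesssim1/n$, and likewise for $F_2$. Thus $e_n(\mathcal H)^2=\nu(u)\lesssim1/n$. Theorem 2 now yields the preliminary bound $D\lesssim n^{-1/4}$.

### F.2 A lower bound for the local energy

Let $C_1,C_2\ge1$ be constants to be chosen. Until then, implied constants do not depend on them, although the lower bound on $n$ may. Take integers $\kappa,v$ such that
$$K:=2^\kappa\in[C_1\ell^2,\,2C_1\ell^2),\qquad V:=2^{-v}\in[C_2\ell^{19}D,\,2C_2\ell^{19}D),$$
and put $Q=v+2\kappa$. For large $n$ we have $V\le1$ and $2^{-Q}=V/K^2\ge8D$. In particular, $Q\lesssim\ell$.

Define
$$E=\max\Big\{\int_WG^2:\ W\subset[0,1)^2\text{ a dyadic box},\ |W|=V\Big\}.$$
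By covering with dyadic boxes, every box $B$ satisfies
$$\int_BG^2\lesssim(1+|B|/V)\,E.\tag{16}$$

**Lemma 4.** $E\gtrsim\ell^{-3}D^3$.

*Proof.* Suppose first that $h:=\|F_1\|_\infty\ge D/64$; note that $h\le D$. By (13), $F_1$ increases with slope one and jumps down at the first coordinates of the points. So for some point $x$, either $F_1\ge h/2$ on $I=(x_1-h/2,x_1)$, or $F_1\le-h/2$ on $I=(x_1,x_1+h/2)$.

Apply (14) with $t$ the other endpoint of $I$. Since $h\gg1/n$, we get $\int_I|\partial_1U(t,x_2)|\,dt\gtrsim h^2$. The function $\partial_1U(t,\cdot)$ has mean zero and derivative $G(t,\cdot)$. Hence
$$h^2\lesssim\int_{I\times\mathbb T}|G|\lesssim(hE)^{1/2},$$
and $E\gtrsim D^3$. The same argument applies to $F_2$.

Suppose now that $\|F_l\|_\infty<D/64$ for $l=1,2$. The complement of a box is a union of two boxes, so some box $B$ has $\nu(B)\le-D/4$. Take its minorant $g=g_J$ from Appendix C, with $J\lesssim\ell$ and $2^J\asymp\ell/D$ large enough that (10) gives $\nu(g)\le-D/8$.

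We have $g(x)=\sum_{m\le J}\tau_{J-m}(x_1)\zeta_m(x_2)$, and symmetrically. So $g$ has variation at most 2 in each variable. Each marginal term in (13) therefore contributes at most $D/32$ to $\nu(g)$. By (16),
$$\frac D{16}\le\Big|\int G\,\partial_1\partial_2g\Big|\lesssim\sum_{|j|\le J}\big(2^{|j|/2}+V^{-1/2}\big)E^{1/2}\lesssim\Big(\frac{\ell^3E}{D}\Big)^{1/2}.\qquad∎$$

### F.3 Upper bounds for oscillations and means

Let $\Pi_l^i$ denote averaging over dyadic intervals of length $2^{-i}$ in the variable $x_l$. For $m\in\mathbb N_0^2$, put $H_m=(1-\Pi_1^{m_1})(1-\Pi_2^{m_2})$.

**Lemma 5.** *If $|m|\in\{Q-1,Q\}$ and $B$ is a box with sides at most $K2^{-m_1}$ and $K2^{-m_2}$, then*
$$\int_B(H_mG)^2\lesssim\Theta:=\frac E{K^2}+K^2D^2\Big(\frac EV\Big)^{1/2}+\frac{V^2}{K^2n}.$$

*Proof. Step 1: summing over pairs.* Let $R=I_1\times I_2$ be a box with sides $a_l=2^{-m_l}$, in generic position. Then $D\le|R|\asymp V/K^2$, so $P_n(R)\le2|R|$.

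A point $z\in R$ cuts $I_l$ into a left part $I_l^-$ and a right part $I_l^+$, and cuts $R$ into four boxes $R_{\pm\pm}$. Integrating (15) against $P_n\otimes P_n$ over $R\times R$ gives
$$\int_RG(z)\,\big[P_n(R_{--})P_n(R_{++})-P_n(R_{-+})P_n(R_{+-})\big]\,dz\le\frac{|R|^3}n .$$

Expand the bracket using $P_n=P+\nu$. The part of degree zero in $\nu$ vanishes, and the quadratic part has modulus at most $2D^2$. The linear part is $\nu(h_1\otimes h_2)$, where $h_l=|I_l^+|1_{I_l^-}-|I_l^-|1_{I_l^+}$.

Each $h_l$ has mean zero. By (13), the linear part therefore equals $|R|\,(T_{I_1}\otimes T_{I_2})G(z)$. Here $T_If$ is $f$ minus its linear interpolant at the endpoints of $I$. Thus
$$\int_RG\cdot(T_{I_1}\otimes T_{I_2})G\le\frac{2D^2}{|R|}\int_R|G|+\frac{|R|^2}n.\tag{17}$$

*Step 2: averaging over the position of $R$.* Let $(t_1,t_2)$ be the center of $B$. Put $\chi=\chi_1\otimes\chi_2$, where
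$$\chi_l(t)=\big(1+(Ka_l)^{-2}\sin^2\pi(t-t_l)\big)^{-1}.$$
Then $\chi\gtrsim1$ on $B$, and $|\chi_l^{(i)}|\lesssim(Ka_l)^{-i}\chi_l$ for $i=1,2$. Since $\chi_l$ decays quadratically at scale $Ka_l$, (16) gives
$$\int\chi\lesssim V,\qquad\int\chi G^2\lesssim\sum_{i_1,i_2\ge0}4^{-i_1-i_2}2^{i_1+i_2}E\lesssim E.\tag{18}$$

Multiply (17) by $\chi(c)/|R|$, where $c$ is the center of $R$, and integrate over $c\in\mathbb T^2$. By (18), the right side becomes
$$\lesssim\frac{D^2}{|R|}(VE)^{1/2}+\frac{|R|V}n\lesssim\Theta .$$

The left side is a tensor product of two bilinear forms in one variable. Drop the index $l$, and put $\Lambda(t)=a^{-1}(1-|t|/a)_+$ and $I(c)=[c-\frac a2,c+\frac a2]$. Each form is
$$\frac1a\int\chi(c)\int_{I(c)}f\cdot T_{I(c)}\tilde f\;dc=\int\bar\chi f\tilde f-\iint f(z)\tilde f(z+t)\,\Lambda(t)\,\chi\big(z+\tfrac t2+\xi(t)\big)\,dt\,dz .$$
Here $\bar\chi(z)$ is the mean of $\chi$ on $I(z)$, and $\xi(t)=(t-a\operatorname{sgn}t)/2$ is odd. Taylor's formula gives $\bar\chi=\chi\,(1+O(K^{-2}))$ and, for $|t|\le a$,
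$$\frac{\chi(z+\frac t2+\xi(t))}{\sqrt{\chi(z)\chi(z+t)}}=1+\xi(t)\,(\log\chi)'(z+\tfrac t2)+O(K^{-2}).$$

The middle term is $O(K^{-1})$ and changes sign under $(z,t)\mapsto(z+t,-t)$. By Schur's test, the form equals $\langle\sqrt\chi f,(A+N+Z)\sqrt\chi\tilde f\rangle$ in $L_2(\mathbb T)$, where

- $Af=f-\Lambda*f$ is symmetric and nonnegative;
- $N$ is antisymmetric, with $\|N\|\lesssim K^{-1}$;
- $\|Z\|\lesssim K^{-2}$.

Return to two variables, and put $g=\sqrt\chi\,G$. The operators $A_1\otimes N_2$ and $N_1\otimes A_2$ are antisymmetric, so they contribute nothing to the quadratic form. All other terms except $A_1\otimes A_2$ have norm $\lesssim K^{-2}$. Since $\|g\|_2^2\lesssim E$, we obtain
$$\langle g,(A_1\otimes A_2)g\rangle\lesssim\Theta.\tag{19}$$

*Step 3: comparison with $H_m$.* In one variable, let $\Pi$ be dyadic averaging at scale $a$. Then
$$\|(1-\Pi)f\|_2^2\le\frac1{2a}\int_{-a}^a\|f(\cdot+t)-f\|_2^2\,dt\lesssim\int\Lambda(t)\,\|f(\cdot+t)-f\|_2^2\,dt=2\langle f,Af\rangle .$$
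The second inequality follows by splitting each shift into two halves. Inequalities between nonnegative operators tensorize, so (19) gives $\|H_mg\|_2^2\lesssim\Theta$.

The projection $H_m$ acts separately on each dyadic box of shape $m$. On such a box, $\sqrt\chi$ is constant up to a factor $1+O(K^{-1})$. Hence
$$\int\chi\,(H_mG)^2\lesssim\|H_mg\|_2^2+K^{-2}\|g\|_2^2\lesssim\Theta.\qquad∎$$

**Lemma 6.** *If $R$ is a box of area $2^{-Q}$ or $2^{1-Q}$, then the mean $G_R$ of $G$ on $R$ satisfies*
$$V\,G_R^2\lesssim Vn^{-2}+K^3(D/V)^{1/2}E .$$

*Proof.* Put $\eta=(2D/|R|)^{1/2}\le1/2$. At each corner of $R$, take the open sub-box whose sides are $\eta$ times those of $R$. Its area is $2D$, so it contains a point of the configuration.

Apply (15) to the two pairs of opposite corners. This gives boxes $R',R''\subset R$ with
$$\int_{R'}G\le\frac{|R|}{2n},\qquad\int_{R''}G\ge-\frac{|R|}{2n}.$$
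Each misses a part of $R$ of area at most $4\eta|R|$. By the Cauchy–Schwarz inequality and (16), $|G_R|\lesssim n^{-1}+(\eta E/|R|)^{1/2}$. Now use $|R|\asymp V/K^2$. ∎

### F.4 Completion of the proof

Let $W=W_1\times W_2$ attain the maximum defining $E$, and let $(j_1,j_2)$ be its shape, so that $j_1+j_2=v$. Put $d_l^i=\Pi_l^i-\Pi_l^{i-1}$. Since $G$ has mean zero in each variable, $G=\sum_{i,i'\ge1}d_1^id_2^{i'}G$. Group the terms as
$$G=H_{(j_1+\kappa,\,j_2+\kappa)}G+\sum_{i=1}^{j_1+\kappa}d_1^i(1-\Pi_2^{Q-i})G+\sum_{i=1}^{j_2+\kappa}(1-\Pi_1^{Q-i})d_2^iG+\sum_{i=1}^{Q-1}d_1^i\Pi_2^{Q-i}G .$$
There are $O(\ell)$ terms, and we bound the squared $L_2(W)$ norm of each.

For the first term, Lemma 5 gives $O(\Theta)$. Each term of the last sum is pointwise a difference of two means covered by Lemma 6.

A term of the first sum is $f=\Pi_1^iH_{(i-1,\,Q-i)}G$. Let $I$ be a dyadic interval of length $2^{1-i}$. The box $I\times W_2$ splits into $2^{j_1+\kappa-i}$ boxes of height $K2^{i-Q}$. Lemma 5 therefore gives
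$$\int_{I\times W_2}f^2\lesssim2^{j_1+\kappa-i}\Theta .$$
Moreover, $|f(x_1,x_2)|$ does not depend on $x_1\in I$. Whether $W_1$ is longer or shorter than $I$, it follows that
$$\int_Wf^2\lesssim\frac{|W_1|}{|I|}\,2^{j_1+\kappa-i}\Theta\lesssim K\Theta .$$
The second sum is symmetric.

Altogether,
$$E\lesssim\ell^2\Big[\frac EK+K^3\Big(\frac DV\Big)^{1/2}E+K^3D^2\Big(\frac EV\Big)^{1/2}+\frac{V^2}{Kn}+\frac V{n^2}\Big].$$

Fix $C_1$ so large that the first term can be absorbed on the left. The second is absorbed for large $n$, since $\ell^2K^3(D/V)^{1/2}\lesssim\ell^{-3/2}$. As $V\ge\ell^2/n$, what remains is $E\lesssim\ell^8D^2(E/V)^{1/2}+V^2/n$. Combining this with Lemma 4,
$$\frac{D^3}{\ell^3}\lesssim E\lesssim\frac{\ell^{16}D^4}V+\frac{V^2}n\lesssim\frac{D^3}{C_2\,\ell^3}+\frac{C_2^2\,\ell^{38}D^2}n .$$

Fix $C_2$ so large that the first term on the right is absorbed. Then $D\lesssim\ell^{41}/n$. ∎
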